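# Uniformly Solving LQ Mean Field Games in All Hilbert Spaces: Neural Operators Trained on Games of Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust analysis of a mean field game (MFG) is decided by the worst plausible game, so a learned solver should be accurate on every game of a family. The known guarantee for linear-quadratic (LQ) MFGs in Hilbert spaces bounds an average error under a rapidly decaying sampling law, and it asks for super-polynomially many solved games. We prove a uniform guarantee. A neural operator is trained by empirical risk minimization on $\operatorname{polylog}(1/\varepsilon)$ random matrix games of dimension $O(\log(1/\varepsilon))$. With high probability, it then solves to accuracy $\varepsilon$ every LQ MFG, on every separable Hilbert space, whose coefficients, semigroup and Riccati solutions obey a fixed norm bound. Unbounded generators, infinite-dimensional multiplicative noise and long horizons are covered, although none of them occurs in training. No compactness or spectral decay is assumed.

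The proof has three ingredients: (i) dimension-free analyticity of the equilibrium feedback; (ii) a transfer inequality that bounds a network on all Hilbert spaces and all generators by its values on small matrices; and (iii) propagation of smallness from a random sample.

## 1. Introduction

Mean field games describe equilibria of large populations of interacting agents [1, 2]. When an agent's dynamics involve delay, memory or a spatial variable, its state lives in a Hilbert space. Even an LQ game then leads to operator Riccati equations [3, 4]. Under model uncertainty, these equations must be solved for a whole family of coefficients, or *rules*.

Firoozi, Kratsios and Yang [5] proposed to learn the *rules-to-equilibrium* map once, using a neural operator. They treat Hilbert–Schmidt variations of three operators, drawn from a law with exponentially decaying spectrum, on a short horizon. Their Theorem 3.3 bounds the mean error after $N$ samples by a term of order $\exp(-c\sqrt{\log N})$. Each sample is a solved infinite-dimensional game. This leaves open the question behind their proposal: can finitely many solved games produce one solver that is accurate on *all* games in a norm ball?

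The available theory does not answer this, because the ball is not compact. Operator learning for finite-state MFGs is studied in [6]. Holomorphy yields algebraic rates when the input coordinates decay [7], also under distribution shift [8]. Even for exponential decay, however, the Kolmogorov widths of holomorphic images need not beat $\exp(-c\log^2n)$ [9]. Networks that imitate a convergent iteration can be very small [10], and Duhamel layers have been analysed statistically for parabolic equations [11]. Chen, Biccari and Wang [12] transfer a learned Riccati solver to higher dimensions, and describe this step as empirically motivated.

The closest theory concerns generalization across input sizes. It includes any-dimensional equivariant networks [13], regression of invariant polynomials of fixed degree [14], scaling laws for functions of sets and graphs [15], and graph networks that provably learn the Bellman–Ford algorithm [16]. Free function theory [17] has also been proposed as a framework for neural networks [18]. To our knowledge, none of these works gives a worst-case learning guarantee on balls of Hilbert-space operators or for unbounded generators.

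**Contributions.** We answer the question affirmatively (Theorem 3.1). On a fixed horizon, the worst-case error is at most $\exp(-N^{1/9})$ for large $N$. For bounded drifts it is at most $\exp(-cN/\log^5N)$. The existence of an accurate network is the easy part. The main point is that *every* network in the hypothesis class that fits half of the sample yields a uniformly accurate solver. This remains true when the target is an unknown member of a nonparametric class (Theorem 3.2), and there the training dimension is optimal up to a factor $\log\log(1/\varepsilon)$.

Our model differs from that of [5] in two structural ways: all operators of the game are inputs, and the hidden features are operators. Proposition 3.3 shows that uniform learning fails with a hidden reference game or a finite-dimensional encoder. Our labels are matrix Riccati solutions, needed to polylogarithmically many digits. Network size counts operations on operators. We do not study the cost of minimizing the empirical risk, and we have not optimized constants or exponents.

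**Technical Contributions.** The central new estimate is Theorem 3.6. Testing a noncommutative polynomial on small matrices is classical [19, 20], as is the use of random hitting sets for small circuits [21, 22]. These ideas do not reach unbounded generators, for which expansions in powers of the generator diverge. We represent a network by piecewise polynomial measures on time simplices, recover their moments from small matrices, and bound their total variation by those moments. The read-out uses conformal resummation, as in Barvinok's interpolation method [23].

**Organization of Paper.** Section 2 defines the games, the data and the networks. Section 3 states the results. Sections 4–6 contain the proofs, and Appendix A proves the lower bounds.

## 2. Preliminaries

Fix $R\ge1$ and put
$$\rho=\frac1{200R^4},\qquad r=\frac{\rho}{150}.$$
The time $\tau=\tau(R)\in(0,1]$ is fixed in Proposition 3.5. From now on, $c$ denotes a large constant that may change between occurrences. It depends only on $R$ and, where relevant, on the bound $L$ in Definition 2.3. The norm of a tuple of operator-valued functions is the largest of their supremum norms.

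### 2.1. Infinite-Dimensional LQ MFGs

Let $H$ be a real separable Hilbert space of any dimension. Let $W_1,W_2,\dots$ be independent Brownian motions on a filtered probability space, and let $\xi\in L^2(\Omega;H)$ be measurable at time $0$. Write $\mathcal M^2$ for the square-integrable progressively measurable $H$-valued processes on $[0,T]$.

A *rule* $\theta$ consists of the generator $A$ of a $C_0$-semigroup $S$ and of the *coefficients*
$$B,F,\bar F,M,\bar M,G,\bar G\in\mathcal L(H),\qquad D,\bar D,E\in\mathcal L(H,\ell^2(H)),$$
with $M,G$ self-adjoint and nonnegative. Given a mean field $g\in C([0,T];H)$, an agent chooses $u\in\mathcal M^2$. Its state is the mild solution of
$$dx=\big(Ax+F(x-g)+\bar Fg+Bu\big)dt+\sum_j\big(D_j(x-g)+\bar D_jg+E_ju\big)dW_j,\qquad x(0)=\xi,\tag{2.1}$$
and its cost is
$$\mathbb E\int_0^T\!\big[\langle M(x-g),x-g\rangle+2\langle\bar Mg,x\rangle+\|u\|^2\big]dt+\mathbb E\big[\langle G(x-g),x-g\rangle+2\langle\bar Gg,x\rangle\big](T).\tag{2.2}$$
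An *equilibrium* is a control that is optimal for some $g$ and whose state satisfies $\mathbb Ex=g$. For any process we write $\bar x=\mathbb Ex$ and $\tilde x=x-\bar x$.

#### 2.1.1. Space of Rules

Let $\mathcal B_R$ be the class of all rules, on all spaces $H$, such that $\sup_{t\le1}\|S(t)\|\le R$ and every coefficient has operator norm at most $R$.

**Remark 1.** This contains the model of [3, 5]. In the notation of [5], work on $H\oplus U\oplus\mathbb R$, start from $(\xi,0,1)$, and extend all operators by zero. The constant coordinate lets $F_2$ absorb $\sigma$, and the added control coordinates vanish in equilibrium. Expand the $Q$-Wiener process in an eigenbasis of $Q$, and set
$$A=A^\dagger,\quad F=\Delta A,\quad\bar F=\Delta A+F_1,\quad\bar D=D+F_2,\quad\bar M=M(I-\widehat F_1),\quad\bar G=G(I-\widehat F_2).$$
The two costs differ by terms independent of the control. Each Hilbert–Schmidt ellipsoid of rules in [5] lies in some $\mathcal B_R$. If the drift is bounded, it can be placed in $F$ and $\bar F$, so that $A=0$.

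#### 2.1.2. Rules-to-Equilibrium Operator

For a strongly continuous operator-valued function $Z$ of the remaining time $t$, and for $Y,Y'\in\{D,\bar D,E\}$, define
$$\mathcal SZ(t)=S^*(t)Z(0)S(t),\qquad\mathcal JZ(t)=\int_0^tS^*(t-s)Z(s)S(t-s)\,ds,\qquad Y^*[Z]Y'=\sum_jY_j^*ZY_j'.$$
Integrals and sums are taken in the strong sense. The *Riccati system* is
$$\begin{aligned}
\Pi&=\mathcal SG+\mathcal J\big(M+F^*\Pi+\Pi F+D^*[\Pi]D-\Lambda\Theta\big),&K\Theta&=B^*\Pi+E^*[\Pi]D,\\
\bar\Pi&=\mathcal S\bar G+\mathcal J\big(\bar M+F^*\bar\Pi+\bar\Pi\bar F+D^*[\Pi]\bar D-\bar\Lambda\bar\Theta\big),&K\bar\Theta&=B^*\bar\Pi+E^*[\Pi]\bar D,
\end{aligned}\tag{2.3}$$
where
$$K=I+E^*[\Pi]E,\qquad\Lambda=\Pi B+D^*[\Pi]E,\qquad\bar\Lambda=\bar\Pi B+D^*[\Pi]E.$$
A *solution* is a strongly continuous quadruple $(\Pi,\bar\Pi,\Theta,\bar\Theta)$ satisfying (2.3) with $K^{-1}$ uniformly bounded. By Grönwall's inequality there is at most one. If it exists on $[0,T]$, the game has a unique equilibrium $\mathfrak R(\theta,\xi)$ (Proposition 3.4), given by
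$$u(s)=-\Theta(T-s)\tilde x(s)-\bar\Theta(T-s)\bar x(s).\tag{2.4}$$

For $T\le\tau$, put $\mathcal G(R,T)=\mathcal B_R$. For $T>\tau$, let $\mathcal G(R,T)$ consist of the rules in $\mathcal B_R$ for which (2.3) has a solution on $[0,T]$ with $0\le\Pi\le RI$ and $\|\bar\Pi\|\le R$. The equation for $\Pi$ always has a global nonnegative solution [3]. Hence every game for which $\bar\Pi$ does not blow up belongs to $\mathcal G(R,T)$ for some $R$.

### 2.2. Training Data in Finite Dimensions

A *matrix rule* has $H=\mathbb R^d$ and a single Brownian motion. It is a tuple of eleven $d\times d$ matrices, with $M$ and $G$ symmetric. Such tuples form a vector space of dimension at most $11d^2$, normed by the largest operator norm. Let $\theta^\circ$ have $M=G=2rI$ and all other matrices zero. Let $\mathcal Q_d$ be the cube of tuples whose entries differ from those of $\theta^\circ$ by at most $r/d$. Its members lie in $\mathcal B_R$ and have norm at most $3r$.

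Write $\mathfrak F(\theta)$ for the solution of (2.3) on $[0,\tau]$. Put $t_i=\tau(d+i)/(2d)$ for $0\le i\le d$, and $|Z|_d=\max_i\|Z(t_i)\|$.

**Assumption 2.1 (Training Data).** The rules $\theta_1,\dots,\theta_N$ are independent and uniform on $\mathcal Q_d$. The label of $\theta_n$ consists of the values of the target at $\theta_n$ and the times $t_0,\dots,t_d$.

### 2.3. Dimension-Free Deep Learning: Duhamel Neural Operators

The eighteen *coefficient symbols* are the ten coefficients and the adjoints of those other than $M$ and $G$.

**Definition 2.2 (Duhamel Neural Operator (DNO)).** A DNO is a finite list of gates. Each gate computes an operator-valued function of $t\in[0,\tau]$, possibly from earlier gates $Z,Z'$, in one of five ways:

1. *input:* a coefficient symbol other than $D,\bar D,E$ and their adjoints;
2. *product:* $ZZ'$;
3. *contraction:* $Y^*[Z]Y'$ with $Y,Y'\in\{D,\bar D,E\}$;
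4. *time gate:* $\mathcal SZ$ or $\mathcal JZ$, where $Z$ is a gate of type 1, 2 or 3;
5. *linear gate:* $aZ+bZ'$, with trainable weights $a,b\in\mathbb R$.

Four gates are designated as outputs.

The same weights act on every Hilbert space. A *monomial* is an expression built without linear gates. Its *degree* is the number of coefficient symbols in it, counted with multiplicity. A *polynomial* is a real linear combination of monomials. The outputs of a DNO $\Phi$ are polynomials, and $\Phi_j$ denotes their part of degree $j$.

In analogy with [24], the *path norm* of $\Phi$ is the largest output obtained when the five operations are replaced by the scalar operations
$$\rho,\qquad ZZ',\qquad\rho^2Z,\qquad4Z,\qquad|a|Z+|b|Z'.$$
The hypothesis class $\mathcal N_C$ consists of all DNOs with at most $C$ gates and path norm at most $1$. We allow $C=\infty$.

**Read-out.** Put $k=\lfloor(d-1)/10\rfloor$ and $h=\rho/(8R)$. Let $\gamma_j$ be the value at $x=1-e^{-1/h}$ of the degree-$k$ Taylor polynomial at $0$ of $(-h\log(1-x))^j$. The full series has nonnegative terms and sums to $1$ there, so $0\le\gamma_j\le1$. After training, we damp the homogeneous parts:
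$$\Phi^\flat=\sum_{j=1}^k\gamma_j\Phi_j.\tag{2.5}$$
Splitting each gate by degree shows that $\Phi^\flat$ is a DNO with $O(k^2C)$ gates.

**Roll-out.** Given $\theta$ and $T$, evaluate $\Phi^\flat(\theta)$ on $[0,\tau]$. Replace $(G,\bar G)$ by the first two outputs at time $\tau$, and evaluate again. Repeating this and concatenating gives a quadruple on $[0,T]$. Using its last two components as the gains in (2.4), with $g=\bar x$ in (2.1), defines the *learned strategy* $\widehat{\mathfrak R}_\Phi(\theta,\xi)$.

### 2.4. Regular Targets

A *complex rule* $\vartheta$ assigns arbitrary bounded operators of the appropriate types to the eighteen symbols, over the complexification of $H$. It also assigns arbitrary $C_0$-semigroups to $S$ and $S^*$. Starred inputs are now independent of unstarred ones. The system (2.3) and all DNOs still make sense.

The distance between two complex rules on the same space is the largest operator-norm difference of their inputs, with semigroups compared on $[0,1]$. Let $\mathcal U_s$ be the class of complex rules at distance less than $s$ from a member of $\mathcal B_R$. For $z\in\mathbb C$, the rule $z\cdot\vartheta$ has all eighteen coefficient inputs multiplied by $z$ and the same semigroups.

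Complex matrix tuples, with $M,G$ symmetric, define complex rules by reading the star as transposition. Their closed ball $\mathcal V_d$ of radius $50r=\rho/3$ lies in $\mathcal U_\rho$. On $\mathcal V_d$ the semigroups are bounded by $2$, so every DNO is bounded there by its path norm.

**Definition 2.3 (Regular Map).** Let $\Psi$ assign to each $\vartheta\in\mathcal U_\rho$ a quadruple of strongly continuous operator-valued functions on $[0,\tau]$. We call $\Psi$ *$L$-regular* if:

1. $\|\Psi(\vartheta)\|\le L$ on $\mathcal U_\rho$;
2. $\Psi$ is holomorphic along every holomorphic family in $\mathcal U_\rho$ with finitely many parameters;
3. there are quadruples $\Psi_j$ of homogeneous polynomials of degree $j\ge1$, independent of $\vartheta$, such that $\Psi(z\cdot\vartheta)=\sum_jz^j\Psi_j(\vartheta)$ for small $|z|$.

This class is nonparametric. For instance, it contains all quadruples of series $\sum_va_vv$ in monomials $v$ with $\sum_v|a_v|(2R)^{5\deg v}\le L$.

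## 3. Main Results

**Theorem 3.1 (Uniform Learnability of the Rules-to-Equilibrium Operator).** *There is $c=c(R)$ with the following property. Let $T>0$ and $\varepsilon,\delta\in(0,1)$, and choose integers*
$$d\ge c\big(1+T+\log\tfrac1\varepsilon\big),\qquad P\ge d^8,\qquad C\ge cP,\qquad N\ge c\big(C\log C+\log\tfrac1\delta\big).$$
*Under Assumption 2.1, the following holds with probability at least $1-\delta$. Let $\Phi\in\mathcal N_C$ be any DNO satisfying*
$$\frac1N\sum_{n=1}^N|\Phi(\theta_n)-\mathfrak F(\theta_n)|_d\le\inf_{\Phi'\in\mathcal N_C}\frac1N\sum_{n=1}^N|\Phi'(\theta_n)-\mathfrak F(\theta_n)|_d+\frac{e^{-P}}4.\tag{ERM}$$
*Then, for every separable Hilbert space, every $\theta\in\mathcal G(R,T)$ on it and every $\xi$, the roll-out is within $\varepsilon$ of the solution of (2.3), and*
$$\big\|\widehat{\mathfrak R}_\Phi(\theta,\xi)-\mathfrak R(\theta,\xi)\big\|_{\mathcal M^2}\le\varepsilon\|\xi\|_{L^2}.$$
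*If the conclusion is required only for rules with $A=0$, it suffices that $P\ge d\log^4d$.*

For fixed $R,T,\delta$, the sample size and the network size can therefore be taken to be $O(\log^9(1/\varepsilon))$. For bounded drifts they are $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^5)$. The dependence on $T$ is polynomial.

The generalization statement behind Theorem 3.1 does not use the Riccati system.

**Theorem 3.2 (Fitting Half of the Sample Suffices).** *Let $\Psi$ be $L$-regular. Let $d\ge c$ and $P\ge d^8$ be integers, let $C\in\mathbb N\cup\{\infty\}$, and suppose that*
$$N\ge c\Big(\min\big\{C\log(CP),\,(P+1)^{11d^2}\big\}+\log\tfrac1\delta\Big).$$
*With probability at least $1-\delta$, every $\Phi\in\mathcal N_C$ such that $|\Phi(\theta_n)-\Psi(\theta_n)|_d\le e^{-P}$ for at least half of the indices $n$ satisfies*
$$\sup_{\vartheta\in\mathcal U_{\rho/2}}\|\Phi^\flat(\vartheta)-\Psi(\vartheta)\|\le e^{-d/c}.\tag{3.1}$$
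*If the supremum is restricted to rules with $S=S^*=I$, it suffices that $P\ge d\log^4d$.*

The case $C=\infty$ imposes no limit on the network size. The theorem also tolerates arbitrary corruption of a quarter of the labels. It is enough that three quarters of them are correct to within $e^{-P}/2$, and that $\Phi$ fits three quarters of them to within $e^{-P}/2$.

The next result explains the choice of model. Parts (a) and (b) concern the setting of [5], with a ball of Hilbert–Schmidt variations $\Delta A$ of any radius $\varrho>0$.

**Proposition 3.3 (Lower Bounds).** *Put $\varepsilon_0=\varrho T^{3/2}/(1+T)$.*

*(a) For some reference game, every predictor that factors through a continuous map into a finite-dimensional space has worst-case error at least $\varepsilon_0$ on the ball. This includes the neural operators of [5].*

*(b) There are fixed state and control spaces with the following property. For any finite set of variations and any $\eta>0$, there are two reference games whose equilibria differ by at most $\eta$ at these variations, and by $2\varepsilon_0$ at some point of the ball.*

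*(c) For every $d\ge2$, some $1$-regular map vanishes on all rules of dimension at most $d$, and has norm at least $e^{-cd\log d}$ at some rule in $\mathcal B_R$.*

By (c), no amount of $d$-dimensional data can improve (3.1) beyond $e^{-cd\log d}$ for all regular targets.

### 3.1. Outline of the Proofs and Supporting Results

The game enters only through two propositions.

**Proposition 3.4 (Verification).** *If (2.3) has a solution on $[0,T]$ for a rule $\theta$, then (2.4) is the unique equilibrium.*

**Proposition 3.5 (Regularity and Approximation).** *There are $\tau\in(0,1]$ and $L$, depending only on $R$, such that:*

*(a) the system (2.3) has a solution $\mathfrak F(\vartheta)$ on $[0,\tau]$ for all $\vartheta\in\mathcal U_\rho$, and $\mathfrak F$ is $L$-regular;*

*(b) for every $P\ge1$, some DNO with at most $cP$ gates and path norm at most $1$ is within $e^{-P}/4$ of $\mathfrak F$ on every $\mathcal V_d$.*

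The passage from matrices to Hilbert spaces is made by the following inequality.

**Theorem 3.6 (Transfer Inequality).** *Let $d\ge c$, and let $p$ be a polynomial of degree at most $k=\lfloor(d-1)/10\rfloor$. Suppose that every entry of $p(\theta)(t_i)$ has modulus at most $\eta$, for all $i$ and all complex $d\times d$ tuples with $\|\theta\|\le r$. Then*
$$\sup_{\vartheta\in\mathcal U_\rho}\|p(\vartheta)\|\le d^{cd^7}\eta.$$
*On rules with $S=S^*=I$, the factor $d^{cd^7}$ can be replaced by $d^{cd}$.*

A network that fits half of the sample is accurate on a quarter of $\mathcal Q_d$. Analyticity spreads this accuracy to a complex ball. Theorem 3.6 then controls the low-degree parts of the error on all rules, and the read-out (2.5) uses only those parts.

## 4. Proofs of the Game-Theoretic Estimates

### 4.1. Proof of Proposition 3.4

Let $Z=\mathcal SZ_0+\mathcal Jf$, with $f$ strongly continuous. Let $y$ be a mild solution of $dy=(Ay+b)ds+\sum_j\sigma_jdW_j$ with square-integrable data. Let $y'$ be another, with data $b',\sigma'$ and $y'(0)=0$. Evaluating $Z$ and $f$ at $T-s$, we have
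$$\mathbb E\langle Z_0y(T),y'(T)\rangle=\mathbb E\int_0^T\Big(-\langle fy,y'\rangle+\langle Zb,y'\rangle+\langle Zy,b'\rangle+\sum_j\langle Z\sigma_j,\sigma_j'\rangle\Big)ds.\tag{4.1}$$
For bounded $A$ this is Itô's formula. In general, replace $A$ by its Yosida approximations and keep all other data fixed. The approximating semigroups and their adjoints converge strongly and boundedly on $[0,T]$, so dominated convergence gives (4.1).

For $u\in\mathcal M^2$, let $x$ solve (2.1) with $g=\bar x$. For $v\in\mathcal M^2$, let
$$dy=(Ay+Fy+Bv)ds+\sum_j(D_jy+E_jv)dW_j,\qquad y(0)=0.$$
The cost (2.2) is convex in the control. Thus $u$ is an equilibrium exactly when
$$\mathbb E\int_0^T\big(\langle M\tilde x+\bar M\bar x,y\rangle+\langle u,v\rangle\big)ds+\mathbb E\langle G\tilde x(T)+\bar G\bar x(T),y(T)\rangle\tag{4.2}$$
vanishes for all $v$.

Apart from the terms in $A$, the drifts of $\tilde x$ and $\bar x$ are $F\tilde x+B\tilde u$ and $\bar F\bar x+B\bar u$. Apply (4.1) to $(\Pi,\tilde x,y)$ and to $(\bar\Pi,\bar x,y)$, and use (2.3). With $w=u+\Theta\tilde x+\bar\Theta\bar x$, expression (4.2) becomes
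$$\mathbb E\int_0^T\big(\langle\Lambda\tilde w+\bar\Lambda\bar w,y\rangle+\langle Kw,v\rangle\big)ds=\mathbb E\int_0^T\langle w,\Lambda^*\tilde y+\bar\Lambda^*\bar y+K^*v\rangle\,ds.$$
This vanishes if $w=0$. Conversely, let $u$ be an equilibrium and choose the feedback $v=(K^*)^{-1}(w-\Lambda^*\tilde y-\bar\Lambda^*\bar y)$. Then $\|w\|_{\mathcal M^2}^2=0$. This feedback and (2.4) both lead to linear mean-field evolution equations with bounded coefficients apart from $A$. Such equations have unique mild solutions by Picard iteration. ∎

### 4.2. Proof of Proposition 3.5

(a) Let $\vartheta$ be within $\rho$ of $\theta\in\mathcal B_R$, so that all its inputs have norm at most $2R$. Let $K_0=I+E^*[\mathcal SG]E$, evaluated at $\theta$. Then $K_0\ge I$.

Consider the closed ball of radius $\rho$ about $(\mathcal SG,\mathcal S\bar G)$, evaluated at $\vartheta$, in the Banach space of strongly continuous pairs on $[0,\tau]$. For $(\Pi,\bar\Pi)$ in this ball,
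$$\|K-K_0\|\le5(2R)^4\rho+(2R)^2\rho<\tfrac12,$$
so $\|K^{-1}\|\le2$. Eliminate $\Theta$ and $\bar\Theta$ from (2.3). The arguments of $\mathcal J$ are then bounded and Lipschitz on the ball, with constants depending only on $R$. Since $\|\mathcal J\|\le4R^2\tau$, a small $\tau=\tau(R)$ makes the right-hand side a $\frac12$-contraction of the ball into itself. Its iterates from the centre are holomorphic along holomorphic families and converge uniformly. This proves conditions 1 and 2 of Definition 2.3.

For condition 3, move the terms $(E^*[\Pi]E)\Theta$ and $(E^*[\Pi]E)\bar\Theta$ to the right. Then (2.3) reads $Z=\Xi(Z)$ for $Z=(\Pi,\bar\Pi,\Theta,\bar\Theta)$. After $\mathcal J$ is distributed over sums, $\Xi$ is computed by a fixed number of gates of Definition 2.2. Every term of $\Xi$ contains a coefficient symbol. Compare powers of $z$ in the equation for $\mathfrak F(z\cdot\vartheta)$. The constant term is zero, and the coefficient of $z^j$ is obtained from the lower ones by gates that do not depend on $\vartheta$. By induction, it is a homogeneous polynomial of degree $j$.

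(b) Put $Z^{(0)}=0$ and $Z^{(i+1)}=\Xi(Z^{(i)})$. If $Z$ has path norm at most $1$, the first two components of $\Xi(Z)$ have path norm at most $20\rho+8\rho^2$. The last two have path norm at most $\rho+2\rho^2$. Both numbers are below $21\rho<1$, so all iterates have path norm at most $1$.

On $\mathcal V_d$ the same estimates hold for operator norms. Since $\Xi$ is at most quadratic in $Z$, it is $42\rho$-Lipschitz on the unit ball, and $42\rho<\frac12$. Its fixed point has $\|K-I\|\le\rho^2$, so it equals $\mathfrak F$. Hence $\|Z^{(i)}-\mathfrak F\|\le2^{-i}$, and $Z^{(i)}$ has $O(i)$ gates. ∎

## 5. Proof of the Transfer Inequality

For an ordinary polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients. For a measure $\mu$, let $\|\mu\|$ be its total variation.

### 5.1. A Moment Inequality

Two points $s\in[0,1]^m$ lie in the same *cell* if the numbers $0,1,s_1,\dots,s_m$ satisfy the same equalities and strict inequalities. There are at most $(m+2)^m$ cells. A cell $\Gamma$ of dimension $j$ is parametrized by the distinct values $0<v_1<\dots<v_j<1$ that its coordinates take in $(0,1)$.

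Put $s_0=1$. An *$n$-spline* is a measure
$$\mu=\sum_\Gamma p_\Gamma(v)\,dv,$$
where each $p_\Gamma$ is a real polynomial of degree at most $n$, and $p_\Gamma=0$ unless $s_i\ne s_{i-1}$ on $\Gamma$ for all $1\le i\le m$. On a cell of dimension zero, $dv$ is the unit mass. Let $\omega(s)=\prod_{i=1}^m(s_i-s_{i-1})^2$.

**Lemma 5.1.** *Let $n$ exceed an absolute constant, and let $m\le n$. For every $n$-spline $\mu$ on $[0,1]^m$ there is a polynomial $q$ with*
$$\deg q\le3n^6,\qquad\|q\|_1\le3^{n^6},\qquad\|\mu\|\le e^{n^3}\Big|\int q\,\omega\,d\mu\Big|.$$

*Proof.* Assume $\mu\ne0$ and put $\kappa=n^{17n}$. Choose a cell $\Gamma$ maximizing $\kappa^{\dim\Gamma}\|p_\Gamma\|_1$, let $j=\dim\Gamma$, and scale $\mu$ so that $\|p_\Gamma\|_1=1$. Then $\|p_{\Gamma'}\|_1\le\kappa^n$ for all cells $\Gamma'$, and $\|p_{\Gamma'}\|_1\le1/\kappa$ when $\dim\Gamma'>j$.

Let $s^\circ\in\Gamma$ be the point with $v_l=l/(j+1)$. Regard $p_\Gamma$ as a polynomial in $s$ by choosing one coordinate for each $v_l$. Define
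$$\chi(s)=\prod_{i=1}^m\big(1-(s_i-s_i^\circ)^2\big)^{n^5},\qquad q=p_\Gamma\chi.$$
The bounds on $\deg q$ and $\|q\|_1$ hold, and $|q\omega|\le1$ on the cube.

**Step 1: The cell $\Gamma$.** Here the integrand $p_\Gamma^2\chi\omega$ is nonnegative. On the box $|v_l-l/(j+1)|\le n^{-4}$, which lies in $\Gamma$, we have $\chi\ge\frac12$ and $\omega\ge(2n)^{-2n}$.

Rescale this box to $[-1,1]^j$, and let $\hat p$ be the rescaled $p_\Gamma$. Then $1=\|p_\Gamma\|_1\le(2n^4)^n\|\hat p\|_1$. Expand $\hat p$ in the Legendre products that are orthonormal for the uniform probability measure. There are at most $4^n$ of degree at most $n$. Each has $\|\cdot\|_1\le5^n$, since the univariate factor of degree $l$ has $\|\cdot\|_1\le\sqrt{2l+1}\,(1+\sqrt2)^l$. By Cauchy–Schwarz, $\|\hat p\|_1\le10^n\|\hat p\|_{L^2}$. The box has volume at least $n^{-4n}$. Thus $\Gamma$ contributes at least
$$\tfrac12(2n)^{-2n}\,n^{-4n}\,(20n^4)^{-2n}\ge n^{-15n}.$$

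**Step 2: Cells of larger dimension.** In absolute value, these contribute at most $(n+2)^n/\kappa\le\frac14n^{-15n}$.

**Step 3: The remaining cells.** A point with $\|s-s^\circ\|_\infty<1/(2n+2)$ satisfies all strict inequalities that hold on $\Gamma$. It therefore lies in $\Gamma$ or in a cell of larger dimension. On the remaining cells, $\chi\le\exp(-n^5/(2n+2)^2)\le e^{-n^3/5}$. In absolute value, they contribute at most $(n+2)^n\kappa^ne^{-n^3/5}\le\frac14n^{-15n}$.

Hence $\int q\omega\,d\mu\ge\frac12n^{-15n}$, while $\|\mu\|\le(n+2)^n\kappa^n$. The ratio is at most $e^{n^3}$ for large $n$. ∎

### 5.2. Expansion in Words

A *word* is a string of coefficient symbols and *arrows* $\downarrow,\uparrow$ in which no two adjacent entries are the same arrow. The noise symbols are required to be nested as the brackets of contractions.

Let $w$ have $m(w)=m$ arrows. For $s\in[0,1]^m$, set $\Delta_i=s_{i-1}-s_i$ if the $i$-th arrow is $\downarrow$, and $\Delta_i=s_i-s_{i-1}$ if it is $\uparrow$. When all $\Delta_i$ are positive, let $w(\vartheta;t,s)$ be the product of the inputs named by $w$, with the $i$-th arrow read as $S^*(t\Delta_i)$ or $S(t\Delta_i)$, respectively. A factor inside $l$ noise brackets acts diagonally on $\ell^2(\mathbb N^l;H)$, which preserves its norm. For a matrix rule, $w(\vartheta;t,s)$ is an ordinary matrix product.

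**Lemma 5.2.** *Let $p$ have degree at most $k$, and put $n=5k$. There are $n$-splines $\mu_{w,t}$, indexed by the at most $21^n$ words of length at most $n$ and carried by $\{\Delta_1,\dots,\Delta_{m(w)}>0\}$, such that*
$$p(\vartheta)(t)=\sum_w\int w(\vartheta;t,s)\,d\mu_{w,t}(s)\tag{5.1}$$
*for every complex rule. They do not depend on $\vartheta$ and are polynomials in $t$ of degree at most $n$.*

For example, $\mathcal J((\mathcal SG)F)(t)=t\int_0^1S^*(t)\,G\,S(tv)\,F\,S(t-tv)\,dv$. Its word is $\downarrow G\uparrow F\uparrow$, with $s=(0,v,1)$.

*Proof.* It suffices to treat a monomial. By induction on Definition 2.2, a monomial of degree $l$ has at most $2l-1$ time gates, and at most $2l-2$ if its last gate is not a time gate. If a gate $\mathcal J$ occurs inside a gate $\mathcal S$, the monomial is zero. A gate $\mathcal S$ inside another gate $\mathcal S$ can be deleted.

Write out the remaining integrals. The output has time $t$. Each gate $\mathcal S$ evaluates its argument at time $0$. Each gate $\mathcal J$ evaluates its argument at a time $tv_a$, which ranges below the time of the enclosing expression. Reading from left to right, we meet a factor $S^*$ when entering a time gate and a factor $S$ when leaving it. Their arguments are the corresponding changes of time, which are positive for almost every $v$.

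Merge adjacent factors $S^*$, and adjacent factors $S$, by the semigroup law. This gives a word of length at most $k+4k=n$. Let $ts_i$ be the time reached after its $i$-th arrow. Each $s_i$ equals $0$, $1$ or one of the $v_a$.

Suppose there are $j\le2k$ integration variables. Up to a null set, their domain is a union of simplices on which the $v_a$ are totally ordered. Each simplex maps into one cell. Integrating out the $v_a$ that do not occur among the $s_i$ gives a product of factors $(\text{gap length})^b/b!$, of total degree at most $j$. The image measure is therefore an $n$-spline. The change of variables contributes the factor $t^j$. ∎

### 5.3. Proof of Theorem 3.6

Put $n=5k$, so that $2n+1\le d$. Fix a grid time $t=t_i\ge\tau/2$ and define
$$\nu_m=\max\{\|\mu_{w,t}\|:m(w)\ge m\},$$
with the maximum over an empty set equal to zero. In particular $\nu_{n+1}=0$. Fix a word $w$ with $m$ arrows.

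**Step 1: Matrices that spell $w$.** Form a path with vertices $0,1,\dots,e$, where $e\le2n$. Reading $w$ from left to right, give each coefficient symbol one edge, labelled by that symbol. Give each arrow two consecutive edges, labelled $A$ for $\uparrow$ and $A^*$ for $\downarrow$.

For the edge from $l-1$ to $l$, place a variable $y_l$ in entry $(l-1,l)$ of the matrix named by its label. For a starred label, this means entry $(l,l-1)$ of the unstarred matrix. For $M$ and $G$, fill both entries. At the middle vertex of the $i$-th arrow, place a variable $a_i$ on the diagonal of $A$. All other entries are zero. The matrices are tridiagonal, so their norms are at most three times the largest modulus of a variable.

**Step 2: Extracting a moment.** Fix $\alpha\in\mathbb N_0^m$ with $|\alpha|\le3n^6$. In entry $(0,e)$ of (5.1), take the Taylor coefficient of $y_1\cdots y_e\,a^\alpha$. By Cauchy's estimate, the coefficient on the left has modulus at most $(3/r)^{5n^6}\eta$.

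On the right, expand the exponentials in each word $w'$ and write the matrix products as sums over walks from $0$ to $e$. A contributing walk crosses each edge exactly once, hence forwards. It also makes $\alpha_i$ loops at the $i$-th middle vertex. An edge can be crossed forwards only by the matrix that labels it. Thus $w'$ has the same sequence of coefficient symbols as $w$.

Send each arrow of $w$ to the arrow of $w'$ whose exponential supplies its first edge. This map preserves type, order and position among the coefficient symbols. It is injective, because two arrows of the same type in $w$ are separated by an edge with a different label. So either $m(w')>m$ or $w'=w$.

If $w'=w$, the same separation forces the $i$-th exponential to supply both edges and all loops of the $i$-th arrow. The contribution of $w$ is therefore exactly
$$\int\prod_{i=1}^m\frac{(t\Delta_i)^{\alpha_i+2}}{(\alpha_i+2)!}\,d\mu_{w,t}.$$
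By Cauchy's estimate on the unit polydisc, any other contributing word adds at most $e^{3n}\nu_{m+1}$ in modulus. Since $\sum_i(\alpha_i+2)\le5n^6$, we obtain
$$\Big|\int\Delta^\alpha\,\omega\,d\mu_{w,t}\Big|\le(2/\tau)^{5n^6}(5n^6)!\,\Big((3/r)^{5n^6}\eta+(21e^3)^n\nu_{m+1}\Big)\le n^{cn^6}(\eta+\nu_{m+1}).\tag{5.2}$$

**Step 3: From moments to total variation.** Take $q$ from Lemma 5.1 for $\mu_{w,t}$. The substitution $s_i=1\pm\Delta_1\pm\dots\pm\Delta_i$ expresses $q$ as a polynomial in $\Delta$. It has degree at most $3n^6$ and coefficient norm at most $3^{n^6}(n+1)^{3n^6}$. By Lemma 5.1 and (5.2),
$$\|\mu_{w,t}\|\le n^{cn^6}(\eta+\nu_{m+1}).$$
The same bound then holds for $\nu_m$. Descending from $m=n$ to $m=0$ gives $\nu_0\le n^{cn^7}\eta$.

**Step 4: All times and all rules.** The grid has spacing $\tau/(2d)$. Lagrange interpolation at $n+1$ grid times gives
$$\|\mu_{w,t}\|\le(n+1)(2d)^n\,n^{cn^7}\eta\qquad\text{for all }t\in[0,\tau].$$
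For $\vartheta\in\mathcal U_\rho$ we have $\|w(\vartheta;t,s)\|\le(2R)^n$. This uses only the bounds on the semigroups and coefficients, and no bound on the generators. The first claim now follows from (5.1).

If $S=S^*=I$, then (5.1) reduces to $\sum_vb_v(t)\,v(\vartheta)$. Here $v$ runs over words without arrows, and $b_v$ is a scalar polynomial of degree at most $n$. The matrices that spell $v$ have $A=0$, and the coefficient extracted in Step 2 is exactly $b_v(t_i)$. Hence $|b_v(t_i)|\le(3/r)^n\eta$, and Step 4 gives the bound $d^{cd}\eta$. ∎

## 6. Proofs of the Sample-Complexity Estimates

### 6.1. Propagation of Smallness

We use Cartan's minimum modulus estimate [25, Chapter I, Theorem 11]. Let $g$ be holomorphic for $|\zeta|\le4e$ with $g(0)=1$, and let $0<s\le3e/2$. Then, in $|\zeta|\le2$ and outside discs whose radii sum to at most $8s$,
$$\log|g(\zeta)|\ge-\Big(2+\log\frac{3e}{2s}\Big)\log\max_{|\zeta'|=4e}|g(\zeta')|.$$

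Suppose now that $|g|\le1$ for $|\zeta|\le11$. Suppose also that $|g|\le\eta\le1$ on a subset of a line, contained in $|\zeta|\le2$ and of length at least $\lambda\in(0,1]$. If $g(0)\neq0$, apply the estimate to $g/g(0)$ with $s=\lambda/17$. The discs cannot cover the subset, and so
$$|g(0)|\le\eta^{1/(c\log(e/\lambda))}.\tag{6.1}$$

**Lemma 6.1.** *Let $d\ge2$, and let $f$ be holomorphic on $\mathcal V_d$ with $|f|\le1$. Suppose that $|f|\le\eta\le1$ on a set $\mathcal E\subset\mathcal Q_d$ of probability at least $\frac14$. Then $|f(\theta)|\le\eta^{1/(c\log^2d)}$ for all complex tuples with $\|\theta\|\le r$.*

*Proof.* We apply (6.1) three times. Each time, the disc $|\zeta|\le11$ is mapped into the ball of radius $46r$.

The first step is the ray argument of [26]. Let $\theta_0$ be interior to $\mathcal Q_d$, and let $m\le11d^2$ be the dimension of the cube. In polar coordinates about $\theta_0$, the probability of $\mathcal E$ is an average, over boundary points $\theta'$, of
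$$\int_0^1ms^{m-1}\,\mathbf 1_{\mathcal E}\big(\theta_0+s(\theta'-\theta_0)\big)\,ds.$$
For some $\theta'$, the indicator therefore equals $1$ on a set of length at least $1/(4m)$. Applying (6.1) to $f(\theta_0+\zeta(\theta'-\theta_0))$ gives $|f|\le\eta^{1/(c\log d)}$ on $\mathcal Q_d$.

Next, let $\theta$ be real with $\|\theta\|\le2r$. The point $\theta+\zeta(\theta^\circ-\theta)$ lies in $\mathcal Q_d$ for $1-1/(4d)\le\zeta\le1$. So (6.1) gives $|f(\theta)|\le\eta^{1/(c\log^2d)}$.

Finally, let $\theta=\theta'+\mathrm i\theta''$ have norm at most $r$, with $\theta',\theta''$ real. The point $\theta+\zeta\theta''$ is real and has norm at most $2r$ for $\zeta\in-\mathrm i+[-1,1]$. A third use of (6.1), with $\lambda=1$, completes the proof. ∎

### 6.2. The Read-Out

**Lemma 6.2.** *If $\Psi$ is $L$-regular, then $\big\|\Psi-\sum_{j\le k}\gamma_j\Psi_j\big\|\le ce^{-k/c}$ on $\mathcal U_{\rho/2}$.*

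*Proof.* Put $\beta=1-e^{-1-1/h}$ and $\phi(\zeta)=-h\log(1-\beta\zeta)$. For $|\zeta|\le1$,
$$-h\log2\le\operatorname{Re}\phi(\zeta)\le1+h,\qquad|\operatorname{Im}\phi(\zeta)|\le\pi h/2.$$
Thus $\phi(\zeta)$ is within $2h$ of some $z_0\in[0,1]$.

Let $\vartheta$ be within $\rho/2$ of $\theta\in\mathcal B_R$. Then $z_0\cdot\theta\in\mathcal B_R$, and its distance from $\phi(\zeta)\cdot\vartheta$ is less than $4Rh+\rho/2=\rho$. Hence $\zeta\mapsto\Psi(\phi(\zeta)\cdot\vartheta)$ is holomorphic and bounded by $L$ on the unit disc.

At $\lambda=(1-e^{-1/h})/\beta<1$ this function equals $\Psi(\vartheta)$. Its Taylor polynomial of degree $k$ takes the value $\sum_{j\le k}\gamma_j\Psi_j(\vartheta)$ there. By Cauchy's estimates, the difference is at most $L\lambda^{k+1}/(1-\lambda)$. ∎

### 6.3. Proof of Theorem 3.2

**Step 1: From the sample to a set of large measure.** Let the index $\iota$ select an output, a matrix entry and a grid time. It takes $4d^2(d+1)$ values. For $\Phi\in\mathcal N_C$, the scalar function $\Phi_\iota$ is holomorphic and bounded by $1$ on $\mathcal V_d$. Let $\Phi_\iota^P$ be its Taylor polynomial of total degree $P$ at the zero tuple. On $\mathcal Q_d$,
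$$|\Phi_\iota-\Phi_\iota^P|\le\sum_{j>P}(3/50)^j\le e^{-P}.\tag{6.2}$$
For fixed $\iota$, we bound the VC dimension of the family of sets
$$\big\{\theta\in\mathcal Q_d:|\Phi_\iota^P(\theta)-\Psi_\iota(\theta)|\le2e^{-P}\big\},\qquad\Phi\in\mathcal N_C.\tag{6.3}$$
We use Warren's bound in the form given in [27]. For $n\ge v$, any $n$ real polynomials of degree at most $b$ in $v$ variables take at most $(8ebn/v)^v$ sign patterns.

Only monomials of degree at most $P$ contribute to $\Phi_\iota^P$. The expression tree of such a monomial has fewer than $2P$ gates of types 1–3. Each is joined to its parent, or to the output, through at most $C$ linear gates. For a fixed network graph and a fixed $\theta$, membership in (6.3) is therefore decided by the sign of a polynomial of degree at most $4PC$ in $2C$ weights. There are at most $(cC^2)^{C+4}$ graphs. If $n\ge2C$ points are shattered, then
$$2^n\le(cC^2)^{C+4}(16ePn)^{2C},$$
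which forces $n\le cC\log(CP)$.

Membership is also decided by a quadratic polynomial in the at most $(P+1)^{11d^2}$ coefficients of $\Phi_\iota^P$. This bounds the VC dimension by $c(P+1)^{11d^2}$, even when $C=\infty$.

For a class of VC dimension $v$, a sample of size $c(v+\log(1/\delta'))$ estimates all its probabilities to within $\frac14$, with probability at least $1-\delta'$ [28, Chapter 4]. Take a union bound over $\iota$, noting that $P\ge d$. With probability at least $1-\delta$, every set (6.3) that contains half of the sample has probability at least $\frac14$.

Work on this event, and let $\Phi$ be as in the theorem. Using (6.2) twice, we find that for each $\iota$ the inequality $|\Phi_\iota-\Psi_\iota|\le3e^{-P}$ holds on a set of probability at least $\frac14$.

**Step 2: From that set to all rules.** Apply Lemma 6.1 to $(\Phi_\iota-\Psi_\iota)/(1+L)$. On the complex ball of radius $r$,
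$$|\Phi_\iota-\Psi_\iota|\le\eta:=c\exp\big(-P/(c\log^2d)\big).$$
This ball is preserved by $\theta\mapsto z\cdot\theta$ for $|z|\le1$. By Cauchy's formula in $z$, the entries of each $\Phi_j-\Psi_j$ obey the same bound at the grid times. For $j\le k$, Theorem 3.6 gives
$$\sup_{\mathcal U_\rho}\|\Phi_j-\Psi_j\|\le d^{cd^7}\eta\le e^{-d},$$
because $P\ge d^8$ and $d$ is large. When $S=S^*=I$, the factor is $d^{cd}$, and $P\ge d\log^4d$ gives the same conclusion.

**Step 3: Summation.** By Lemma 6.2 and $0\le\gamma_j\le1$,
$$\sup_{\mathcal U_{\rho/2}}\|\Phi^\flat-\Psi\|\le ke^{-d}+ce^{-k/c}.$$
After enlarging $c$, this gives (3.1) for $d\ge c$. ∎

### 6.4. Completing the Proof of Theorem 3.1

By Proposition 3.5(b) and (ERM), the empirical risk of $\Phi$ is at most $e^{-P}/2$. By Markov's inequality, at least half of the losses are at most $e^{-P}$. By Proposition 3.5(a), Theorem 3.2 applies to $\Psi=\mathfrak F$. With probability at least $1-\delta$, every such $\Phi$ therefore satisfies
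$$\|\Phi^\flat-\mathfrak F\|\le e^{-d/c}\quad\text{on }\mathcal U_{\rho/2}.$$

Let $\theta\in\mathcal G(R,T)$. For $i\tau<T$, let $\theta^{(i)}$ be $\theta$ with $(G,\bar G)$ replaced by $(\Pi(i\tau),\bar\Pi(i\tau))$. Then $\theta^{(i)}\in\mathcal B_R$. By the semigroup law and uniqueness, the solution of (2.3) on the window starting at $i\tau$ is given by $\mathfrak F(\theta^{(i)})$.

Let $\vartheta^{(i)}$ be the input used by the roll-out on that window, and let $e_i$ be its distance from $\theta^{(i)}$. Then $e_0=0$. Suppose that $e_i<\rho/2$. The Schwarz lemma, applied on the complex line through these two rules, gives
$$\|\mathfrak F(\vartheta^{(i)})-\mathfrak F(\theta^{(i)})\|\le2Le_i/\rho.$$
The error on this window, and hence also $e_{i+1}$, is at most $e^{-d/c}+2Le_i/\rho$.

There are $\lceil T/\tau\rceil$ windows. By induction, the error on $[0,T]$ is at most
$$\varepsilon'=e^{c'(1+T)-d/c},\qquad c'=c'(R).$$
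The hypothesis on $d$ makes $\varepsilon'<\min\{\rho/2,\varepsilon\}$, which also justifies each step of the induction.

The true and learned gains are now bounded by $L+1$ and differ by at most $\varepsilon'$. Apply the Itô isometry and Grönwall's inequality, on successive unit intervals, to the two closed-loop equations and to their difference. This gives
$$\sup_{s\le T}\|x(s)\|_{L^2}\le e^{c''(1+T)}\|\xi\|_{L^2},\qquad\sup_{s\le T}\|\hat x(s)-x(s)\|_{L^2}\le e^{c''(1+T)}\varepsilon'\|\xi\|_{L^2},$$
where $\hat x$ is the learned state and $c''=c''(R)$. By (2.4), and after enlarging $c''$, the two strategies differ in $\mathcal M^2$ by at most $e^{c''(1+T)}\varepsilon'\|\xi\|_{L^2}$. This is at most $\varepsilon\|\xi\|_{L^2}$ once the constant in the hypothesis on $d$ is large enough.

If $A=0$, all rules in this argument have $S=S^*=I$, so the last sentence of Theorem 3.2 applies. ∎

## Appendix A. Proof of Proposition 3.3

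For (a) and (b) we use the notation of [5]. Take $U=\ell^2$, $H=\mathbb R\oplus U$, $\xi=(1,0)$ and no noise. Let $G$ be the projection onto $U$, and let $B^\dagger u=(0,Ou)$ for an orthogonal operator $O$. All other reference operators are zero.

For $b\in U$ with $\|b\|=\varrho$, the variation $\Delta A_b(x_0,y)=(0,x_0b)$ has Hilbert–Schmidt norm $\varrho$. The cost is
$$\int_0^T\|u\|^2dt+\Big\|Tb+O\int_0^Tu\,dt\Big\|^2.$$
The equilibrium is therefore the constant control $-\frac T{1+T}O^*b$, whose norm in $\mathcal M^2$ is $\varepsilon_0$.

(a) Suppose that the encoder takes values in $\mathbb R^m$, and restrict $b$ to an $(m+1)$-dimensional subspace. By the Borsuk–Ulam theorem, $\Delta A_b$ and $\Delta A_{-b}$ have the same code for some $b$. Their equilibria are $2\varepsilon_0$ apart, so the predictor errs by at least $\varepsilon_0$ on one of them.

(b) Compare $O=I$ with the operator $O_m$ that fixes the first $m$ coordinates and negates the others. For any variation, the equilibrium is
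$$-(I+\mathcal L^*\mathcal L)^{-1}\mathcal L^*Ge^{T\Delta A}\xi,\qquad\mathcal Lu=G\int_0^Te^{(T-s)\Delta A}(B^\dagger+\Delta B)u(s)\,ds.$$
As $m\to\infty$, the operators $\mathcal L$ and $\mathcal L^*$ for $O_m$ converge strongly and boundedly to those for $I$. The inverses above have norm at most $1$, so the equilibria converge. For large $m$, they differ by at most $\eta$ at each of the finitely many given variations. If $b$ is orthogonal to the first $m$ coordinates, the two equilibria at $\Delta A_b$ are opposite and hence $2\varepsilon_0$ apart.

(c) Choose distinct words $v_1,\dots,v_{2d}$ of length $\lceil\log_2(2d)\rceil$ in $B$ and $F$. With $m=2d\lceil\log_2(2d)\rceil$, put
$$p=\frac1{(2d)!\,(2R)^m}\sum_{\pi}\operatorname{sgn}(\pi)\,v_{\pi(1)}\cdots v_{\pi(2d)},$$
where $\pi$ runs over all permutations of $\{1,\dots,2d\}$. The map $(p,0,0,0)$ is $1$-regular. The Amitsur–Levitzki theorem [19] states that the alternating product of any $2d$ matrices of size $d\times d$ is zero. So $p$ vanishes on all rules of dimension at most $d$.

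Now let $B$ and $F$ be the superdiagonal $0$–$1$ matrices of size $m+1$ that spell $v_1\cdots v_{2d}$, and set the other operators to zero. This rule lies in $\mathcal B_R$. The spelled word has norm $1$, and every other word of length $m$ in $B$ and $F$ vanishes. Hence $\|p\|=((2d)!\,(2R)^m)^{-1}\ge e^{-cd\log d}$ at this rule. ∎
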